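# THE PRICE OF UNIFORMITY IN KLEINBERG'S STOCHASTIC DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Stochastic discrimination (SD) averages random weak classifiers, and its theory assumes that they cover each class of the training set uniformly. Chen, Huang and Cheng [*The Annals of Statistics* **31** (2003) 1393–1412] replaced this assumption by near uniformity. We determine when either assumption can be met by weak classifiers of bounded complexity, and how large a difference $\beta$ between their coverages of the two classes can be guaranteed. If rectangles in $\mathbb R^p$ weakly learn the training set with margin $\gamma$, in the sense of boosting, then exact uniformity is attainable with $\beta$ of order $\gamma^p$, whatever the sample size. For data without ties, unions of two rectangles suffice. For any family of base regions of dual VC dimension $d$, exact uniformity is attainable with $\beta=\gamma^{d+o(1)}$. Neither exponent can be improved, even if only near uniformity is required. The general result rests on an interpolation theorem: on a subset of $\{0,1\}^T$ of VC dimension $d$, every function bounded by 1 is a polynomial of degree at most $d$ whose absolute coefficients sum to at most $T^{d+o(1)}$.

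*Key words and phrases.* Stochastic discrimination, uniformity, weak learning, VC dimension, inclusion–exclusion.

**1. Introduction.** Stochastic discrimination (SD), due to Kleinberg (1990, 1996), builds a classifier from many random subsets of the feature space, called weak classifiers. Each subset should favor one class, and each should be simple enough to behave alike on training and test data. Together they should cover all points of a class equally often. This paper concerns the last requirement, known as uniformity.

The framework is as follows. The training set $TR$ is the union of two disjoint, nonempty, finite sets $TR_1,TR_2\subset\mathbb R^p$ of sizes $n_1,n_2$. Write $r(S,B)=|S\cap B|/|B|$. A *weak classifier space* is a finite collection $\mathbf M$ of subsets of $\mathbb R^p$, with a probability measure $P_{\mathbf M}$ giving each member positive mass. It is *$\beta$-enriched* if $|r(S,TR_1)-r(S,TR_2)|\ge\beta>0$ for all $S\in\mathbf M$. One draws $t$ independent members and averages

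$$X(q,S)=\frac{\mathbb 1_S(q)-r(S,TR_2)}{r(S,TR_1)-r(S,TR_2)}.$$

The point $q$ is assigned to class 1 if the average is at least $1/2$, and to class 2 otherwise.

For $\mathbf x=(x_1,x_2)$, the *stratum* $\mathbf M_{\mathbf x}$ consists of the members with $r(S,TR_i)=x_i$ for $i=1,2$. The space satisfies the *near uniformity assumption* NUA($\varepsilon$) if, in every nonempty stratum,

$$|P_{\mathbf M}(q\in S\mid\mathbf M_{\mathbf x})-x_i|\le\varepsilon\qquad(q\in TR_i,\ i=1,2).$$

It is *uniform* if $\varepsilon=0$. Put $y=\mathbb 1_{TR_1}$ and $\mu(q)=E_{\mathbf M}X(q,S)$. Conditioning on the stratum, as in Theorem 1 of Chen, Huang and Cheng (2003), gives

$$|\mu(q)-y(q)|\le\varepsilon/\beta\qquad(q\in TR).\tag{1}$$

Near uniformity therefore guarantees correct limiting classification of $TR$ when $\varepsilon=\rho\beta$ with $\rho<1/2$.

Chen, Huang and Cheng introduced near uniformity because exact uniformity seemed unrealistic. They assume it for the space of all unions of rectangles that pass certain coverage tests. Other work tries to select a uniform space heuristically. [See Kleinberg (2000) and Ho (2004), Section 5.] We ask a question that, to our knowledge, has not been studied: *which training sets admit a uniform space of simple weak classifiers, and how much enrichment does uniformity cost?* Existence alone is trivial, since the singletons of $TR_1$ form a uniform space with $\beta=1/n_1$. What matters is that neither $\beta$ nor the complexity of the weak classifiers should depend on the sample size.

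We answer in terms of the margin $\gamma$ of boosting [Schapire (1990) and Freund and Schapire (1997)]. For unions of boundedly many rectangles, near uniformity implies a margin, and margin $\gamma$ implies exact uniformity with $\beta\ge\frac14(\gamma/3p)^p$. For base regions of dual VC dimension $d$, we obtain $\beta\ge\gamma^{d+o(1)}$. Both exponents are optimal, and they remain optimal under NUA($\rho\beta$) for every fixed $\rho<1/2$. In the worst case, therefore, relaxing uniformity does not improve the exponent.

The closest results on boosting concern the sign of a combination of weak classifiers, whereas uniformity prescribes its value. Alon, Gonen, Hazan and Moran (2023) showed that about $1/\gamma$ weak hypotheses, up to logarithmic factors, separate all pairs of oppositely labeled points. They then combine these hypotheses by a Boolean rule. We use their separation idea, but SD allows only an average. Da Cunha, Larsen and Zou (2026) showed that the largest set on which rectangles achieve every labeling with margin $\gamma$ has size $1/\gamma$, up to logarithmic factors, in each fixed dimension. There the dimension does not enter the power of $\gamma$, while for uniformity it does.

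Replacing a Boolean rule by an average is an interpolation problem. Every function on a subset of $\{0,1\}^T$ of VC dimension $d$ is known to be a polynomial of degree at most $d$. [See Frankl and Pach (1983), Smolensky (1997) and, for recent developments, Chang and Fang (2025).] The usual substitution proof gives only an exponential bound on the coefficients. Goaoc, Matoušek, Paták, Safernová and Tancer (2015) constructed inclusion–exclusion formulas with coefficients $\pm1$ for arbitrary set systems. In bounded VC dimension their size bound is quasipolynomial in $T$, and their degree bound grows with $T$. With real coefficients, we obtain degree $d$ and total size $T^{d+o(1)}$, and both the degree and the exponent are optimal.

Section 2 constructs uniform spaces of rectangles and gives a general balancing procedure. Section 3 treats arbitrary base regions. Section 4 proves optimality and discusses performance, and Section 5 concludes.

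**2. Uniform weak classifier spaces.** We first identify a necessary condition for near uniformity, and then show that it suffices for exact uniformity.

2.1. *Margin and separation.* Let $\mathcal R$ be a family of subsets of $\mathbb R^p$, called *base regions*. Rectangles are always closed and axis-parallel. An *opposite pair* is a pair $(q,q')\in TR_1\times TR_2$, and a set *separates* the pair if it contains exactly one of its points.

DEFINITION. Let $0<\gamma\le1$. The training set has *margin* $\gamma$ if some finite sum $g=\sum_jw_j\mathbb 1_{R_j}$, with $R_j\in\mathcal R$ and $\sum_j|w_j|\le1$, satisfies $g(q)-g(q')\ge\gamma$ for all opposite pairs. It is *$\gamma$-separated* if, under some finitely supported probability measure $Q$ on $\mathcal R$, each opposite pair is separated with probability at least $\gamma$.

By the minimax theorem, margin $\gamma$ means that under every reweighting of $TR_1$ and $TR_2$, the coverages of the two classes by some base region differ by at least $\gamma$. This is the weak learning condition of boosting. It implies $\gamma$-separation, with $Q$ proportional to the $|w_j|$. Our constructions assume only separation, while our example in Section 4 has a margin.

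LEMMA 1. *Let $\mathbf M$ be $\beta$-enriched and satisfy* NUA($\rho\beta$), *where $\rho<1/2$. If each member is a Boolean combination of $m$ base regions, then $TR$ is $(1-2\rho)\beta/m$-separated. If each member is a union of $m$ rectangles, then $TR$ also has margin $(1-2\rho)\beta/2^m$ for rectangles.*

PROOF. Draw $S$ from one fixed stratum and put $g(q)=P(q\in S)$. Over all opposite pairs, $g(q)-g(q')$ has one sign and has modulus at least $(1-2\rho)\beta$. So $S$ separates each pair with at least this probability. Whenever it does, one of its $m$ base regions does too. Choosing one of these regions at random gives $Q$. For the second claim, inclusion–exclusion writes $\mathbb 1_S$ as a signed sum of fewer than $2^m$ indicators of rectangles, so $\pm2^{-m}g$ exhibits the margin. □

2.2. *Rectangular regions.* Order $\mathbb R^p$ lexicographically, and call an interval of this order a *slab*. If the training points have distinct first coordinates, a slab agrees on $TR$ with one rectangle. In general it agrees on $TR$ with a union of at most $2p-1$ rectangles, obtained by sorting its points according to the first coordinate in which they differ from its first and last training points.

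Given a distribution $Q$ on rectangles $\prod_\ell[l_\ell,u_\ell]$, define the nondecreasing functions

$$G_\ell(s)=Q(l_\ell\le s)+Q(u_\ell<s)\in[0,2],\qquad \ell=1,\dots,p.$$

The construction is given in Figure 1. It uses a single stratum, as Ho (2004) suggests. Its last step is circular systematic sampling, and its pairing of small groups with large ones resembles the alias method of Walker (1977).

1. Group the training points by the vector $(\lfloor pG_\ell(q_\ell)/\gamma\rfloor)_{\ell\le p}$. Keep the $N$ groups that meet $TR_1$, and sort each one lexicographically.
2. Put $k=\max\{1,\lfloor n_1/(2N)\rfloor\}$. Call a group *large* if it has at least $k$ points, and *small* otherwise.
3. Write the large groups one after another around a circle. In a large group of size $g$, mark a slot after each of the positions $k,2k,\dots,(\lfloor g/k\rfloor-1)k$.
4. Insert each small group into a slot of its own.
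5. Output the $n_1$ windows of $k$ consecutive points on the circle.

FIG. 1. *Construction of a uniform space from rectangles.*

THEOREM 1. *If $TR$ is $\gamma$-separated by rectangles, then there is a uniform space of $n_1$ equally likely weak classifiers that is $\beta$-enriched with*

$$\beta=\frac14\Big(\frac{\gamma}{3p}\Big)^p.$$

*Each member is a union of at most two rectangles if the training points have distinct first coordinates, and of at most $4p-2$ rectangles in general.*

PROOF. If a rectangle contains $q$ but not $q'$, then $q'_\ell<l_\ell\le q_\ell$ or $q_\ell\le u_\ell<q'_\ell$ for some $\ell$. The same holds with $q$ and $q'$ exchanged. Every opposite pair therefore satisfies

$$\gamma\le\sum_\ell|G_\ell(q_\ell)-G_\ell(q'_\ell)|.$$

Within a group each term is less than $\gamma/p$, so no group contains an opposite pair. Hence the $N$ retained groups partition $TR_1$, and $N\le(2p/\gamma+1)^p\le(3p/\gamma)^p$. Since the $G_\ell$ are monotone, the smallest rectangle containing a group contains no other training point.

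We check that step 4 is possible. Let $N'$ be the number of small groups. If $N'>0$, then $k\ge2$ and $n_1\ge2Nk$. The number of slots is then at least

$$\frac{n_1-N'k}{k}-2(N-N')\ge N'.$$

Call a set of consecutive members of one group a *run*. A window that meets no small group consists of at most two runs, because large groups have at least $k$ points. Each small group is flanked on both sides by $k$ points of its host. So a window that meets a small group consists of one run of that group and at most one run of the host. A run is cut out of $TR$ by a rectangle and a slab, which gives the stated numbers of rectangles.

All windows lie in the stratum $(k/n_1,0)$. Each point of $TR_1$ lies in exactly $k$ of them, and each point of $TR_2$ lies in none. The space is thus uniform, and $k/n_1\ge1/(4N)\ge\beta$. □

Lemma 1 and Theorem 1 show that near uniformity can always be upgraded. If some $\beta$-enriched space of unions of $m$ rectangles satisfies NUA($\rho\beta$) with $\rho<1/2$, then the same training set has an exactly uniform space with enrichment $\frac14\{(1-2\rho)\beta/(3pm)\}^p$.

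2.3. *Balancing.* For general base regions we will have only a signed representation of $y$. The next result turns any such representation into a uniform space. It uses the following theorem of Stromquist and Woodall (1985): *given $k\ge2$ nonatomic probability measures on a circle and $w\in[0,1]$, some union of at most $k-1$ arcs has measure $w$ under all of them.*

PROPOSITION 1. *Suppose that $y=\sum_jc_j\mathbb 1_{B_j}$ on $TR$, where the sum is finite and $\sum_j|c_j|\le W$. Let $\mathcal U$ consist of $\varnothing$, $\mathbb R^p$, the sets $B_j$ with $c_j>0$ and the sets $B_j^c$ with $c_j<0$. Then there is a uniform, $1/(6W)$-enriched space with a single stratum, each member $S$ of which has the following properties:*

(a) *$\mathbb R^p$ is divided into at most 25 slabs, on each of which $S$ agrees with a member of $\mathcal U$;*

(b) *$r(S,TR)\ge1/3$.*

PROOF. Note that $W\ge1$. If $n_i\le6W$ for some $i$, take the sets $\mathbb R^p\setminus\{q\}$, $q\in TR_i$, with equal probabilities.

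Otherwise put $x_2=\lfloor n_2/2\rfloor/n_2\in[1/3,1/2]$. Choose a multiple $x_1$ of $1/n_1$ such that $\Delta=x_1-x_2$ lies in $[1/(6W),1/(3W)]$. Let $z=x_2+\Delta y$ and $W_-=\sum_{c_j<0}|c_j|$. On $TR$,

$$z=(x_2-\Delta W_-)\mathbb 1_{\mathbb R^p}+\sum_{c_j>0}\Delta c_j\mathbb 1_{B_j}+\sum_{c_j<0}\Delta|c_j|\mathbb 1_{B_j^c}.$$

The coefficients are nonnegative and sum to at most $5/6$. Giving the remaining weight to $\varnothing$, we see that $z$ is a convex combination of indicators of members of $\mathcal U$.

Let $\mathcal S$ be the family of sets satisfying (a) and $r(S,TR_i)=x_i$ for $i=1,2$. These sets satisfy (b). It suffices to write $z$, on $TR$, as a convex combination of their indicators, since the weights then define the required space. By the separating hyperplane theorem, it is enough to find, for each $\phi:TR\to\mathbb R$, some $S\in\mathcal S$ with $\langle\phi,\mathbb 1_S\rangle\ge\langle\phi,z\rangle$.

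For a function $u$ on $TR$, put

$$v(u)=\Big(\sum_{q\in TR_1}u(q),\ \sum_{q\in TR_2}u(q),\ \langle\phi,u\rangle\Big).$$

Maximize the third coordinate over convex combinations of indicators from $\mathcal U$, with the first two coordinates fixed at $n_1x_1$ and $n_2x_2$. This linear program has three equality constraints, and $z$ is feasible. So it has an optimal solution $w_1u_1+w_2u_2+w_3u_3$ involving at most three indicators, with value at least $\langle\phi,z\rangle$.

Represent the training points, in order, by the consecutive half-open unit intervals of $[0,n_1+n_2)$. Extend $v$ by integration to bounded measurable functions. For any two such functions $u,u'$ and any $w\in[0,1]$, there is a union of intervals $D$, with at most six interior endpoints, such that

$$v(u\mathbb 1_D+u'\mathbb 1_{D^c})=wv(u)+(1-w)v(u').\tag{2}$$

Indeed, (2) asks that $\int_Dh_i=w\int h_i$ for three bounded functions $h_i$. Apply the Stromquist–Woodall theorem to the four probability measures with densities proportional to $1$ and $h_i+C$, where $C$ is large.

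Two uses of (2) give a function $u$ that switches among $u_1,u_2,u_3$ at no more than 12 points and has $v(u)=\sum_jw_jv(u_j)$. Replace $u$ by its average on each unit interval, which preserves $v(u)$. Let $E$ be the set of training points whose intervals contain a switch. Then $|E|\le12$, and the other training points form at most 13 consecutive stretches, on each of which $u$ equals a single $u_j$.

Since $n_ix_i$ is an integer, so is $e_i=\sum_{q\in E\cap TR_i}u(q)$. Reset $u$ to 1 at the $e_i$ points of $E\cap TR_i$ where $\phi$ is largest, and to 0 at the others. This preserves the first two coordinates of $v(u)$ and does not decrease the third. Give each stretch and each point of $E$ a slab of its own. Then $u$ is the indicator on $TR$ of a set in $\mathcal S$, as required. □

The weak classifiers of Theorem 1 may cover few points, whereas Chen, Huang and Cheng (2003) require $r(S,TR)\ge0.1$ in their experiments. Applying Proposition 1 to the $N$ rectangles enclosing the groups meets that requirement too. It gives enrichment $\frac16(\gamma/3p)^p$, with unions of 25 rectangles when the first coordinates are distinct.

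**3. General base regions.** The proof of Theorem 1 relies on the fact that the cells of a grid are rectangles. A cell cut out by other base regions may need many of them for its description. We therefore represent $y$ by a signed sum of simple sets.

3.1. *Interpolation with small coefficients.* The *VC dimension* of $A\subset\{0,1\}^T$ is the largest number of coordinates on which $A$ realizes every pattern. For a set $\sigma$ of coordinates write $u_\sigma=\prod_{i\in\sigma}u_i$, with $u_\varnothing=1$.

THEOREM 2. *For every $d\ge1$ and $\eta>0$ there is a constant $C=C(d,\eta)$ with the following property. If $A\subset\{0,1\}^T$ has VC dimension at most $d$, then every $f:A\to[-1,1]$ can be written as*

$$f(u)=\sum_{|\sigma|\le d}c_\sigma u_\sigma\quad(u\in A),\qquad\text{with}\quad\sum_\sigma|c_\sigma|\le CT^{d+\eta}.$$

The degree and the exponent $d$ are optimal. Let $A$ consist of the vectors with at most $d$ ones. On $A$, the monomials of degree above $d$ vanish and the others are linearly independent. The function $(-1)^{u_1+\dots+u_T}$ has the expansion $\sum_{|\sigma|\le d}(-2)^{|\sigma|}u_\sigma$, whose absolute coefficients sum to at least $2^d\binom Td$.

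We prove the dual statement. For $\nu:A\to\mathbb R$, put $\nu(Z)=\sum_{u\in A\cap Z}\nu(u)$ and

$$\|\nu\|=\sum_{u\in A}|\nu(u)|,\qquad\Gamma(\nu)=\max_{|\sigma|\le d}\Big|\sum_{u\in A}\nu(u)u_\sigma\Big|.$$

It suffices to show that, for all $\nu$,

$$\|\nu\|\le CT^{d+\eta}\,\Gamma(\nu).\tag{3}$$

Indeed, if $f$ were outside the convex hull of the functions $\pm CT^{d+\eta}u_\sigma$, $|\sigma|\le d$, a separating functional $\nu$ would satisfy $\|\nu\|\ge\langle\nu,f\rangle>CT^{d+\eta}\Gamma(\nu)$.

3.2. *Deleting coordinates.* An *edge* of $B\subset\{0,1\}^k$ is an unordered pair of its points that differ in exactly one coordinate. Haussler, Littlestone and Warmuth (1994) proved that *a set $B$ of VC dimension at most $d$ has at most $d|B|$ edges.* For $w:B\to[0,\infty)$, apply this to the level sets $\{w>s\}$ and integrate over $s>0$. The result is

$$\sum_{\text{edges }\{u,u'\}}\min\{w(u),w(u')\}\le d\sum_{u\in B}w(u).\tag{4}$$

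Weighted bounds of this kind go back to Haussler (1995). For a set $I$ of coordinates, an *$I$-cell* is an equivalence class of points under agreement on $I$. The unweighted case of part (a) below appears as Lemma 3 of Wu (2026).

LEMMA 2. *Let $B\subset\{0,1\}^k$ have VC dimension at most $d$.*

(a) *If $w:B\to[0,\infty)$ and $d\le k'\le k$, then some set $I$ of $k'$ coordinates satisfies*

$$\sum_{I\text{-cells }c}\ \max_{u\in c}w(u)\ge\binom{k'}d\binom kd^{-1}\sum_{u\in B}w(u).$$

(b) *If $\nu:B\to\mathbb R$ and $k\ge2d$, then some set $I$ of $2d$ coordinates satisfies*

$$\sum_{I\text{-cells }c}|\nu(c)|\ge\binom k{2d}^{-1}\|\nu\|.$$

PROOF. Deleting a coordinate merges the two ends of each edge in that direction and merges nothing else. It does not increase the VC dimension.

In (a), give a merged point the larger of the two weights. The total weight falls by the smaller one. By (4), some coordinate can be deleted while retaining a fraction $1-d/k$ of the total. Repeat, and use $\prod_{j=k'+1}^k(1-d/j)=\binom{k'}d/\binom kd$.

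In (b), give a merged point the sum of the two values. The norm falls by at most twice the smaller modulus. By (4) with $w=|\nu|$, some deletion retains a fraction $1-2d/k$ of the norm. Repeat until $2d$ coordinates remain. □

A *$k$-cylinder* is a subset of $\{0,1\}^T$ defined by fixing at most $k$ coordinates. We also count the empty set as a cylinder.

LEMMA 3. *Let $A$ have VC dimension at most $d$, and let $k\ge1$. Every $k$-cylinder $Z$ satisfies $|\nu(Z)|\le C_dk^{2d}\,\Gamma(\nu)$, where $C_d=16^d2^{d(d+1)}$.*

PROOF. Project $\nu$ onto the coordinates fixed by $Z$. If there are more than $2d$ of them, apply Lemma 2(b). In either case we obtain a set $I$ with $|I|\le2d$ and

$$|\nu(Z)|\le k^{2d}\sum_{I\text{-cells }c}|\nu(c)|.$$

There are at most $4^d$ cells. The indicator of each is a polynomial of degree at most $2d$ whose absolute coefficients sum to at most $4^d$.

We lower the degree by the standard substitution. On any set $\sigma$ of $d+1$ coordinates some pattern $a$ is missing from $A$, so $\prod_{i\in\sigma}(u_i-1+a_i)=0$ on $A$. This expresses $u_\sigma$ as a signed sum of fewer than $2^{d+1}$ monomials of lower degree. At most $d$ rounds of substitution reduce the degree to $d$, and each multiplies the coefficient sum by at most $2^{d+1}$. Hence $|\nu(c)|\le4^d2^{d(d+1)}\Gamma(\nu)$ for each cell. □

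3.3. *The optimal exponent.* Lemma 2(b) would give (3) with exponent $2d$, the factor 2 arising because a merger can cancel both masses. To reach exponent $d$ we prevent this cancellation. Whenever cells merge, we fix a bounded number of extra coordinates that cut the heaviest cell away from its heaviest competitors. The remaining competitors are negligible once masses are raised to a power slightly below 1. Only $O(\log T)$ extra coordinates accumulate, and Lemma 3 removes them at polylogarithmic cost.

PROOF OF THEOREM 2. By adding coordinates that are identically zero, we may assume that $T=2^Jd$ for an integer $J\ge0$. This multiplies $T$ by at most $2d$. Fix $0<\tau\le1/2$, and put

$$\theta=1-\tau,\qquad K=\lceil(4^d/\tau)^{1/\tau}\rceil.$$

We will choose sets $\{1,\dots,T\}=I_J\supset I_{J-1}\supset\dots\supset I_0$ with $|I_j|=2^jd$. Once $I_j$ is chosen, define for each $I_j$-cell $c$ of $A$

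$$\psi_j(c)=\max\{|\nu(c\cap Z)|:Z\text{ is a }(J-j)K\text{-cylinder}\},$$

where $Z$ may involve any of the $T$ coordinates. Put $\Phi_j=\sum_c\psi_j(c)^\theta$. Since $\theta<1$,

$$\Phi_J=\sum_{u\in A}|\nu(u)|^\theta\ge\|\nu\|^\theta.\tag{5}$$

Given $I_j$ with $j\ge1$, apply Lemma 2(a) to the projection of $A$ onto $I_j$, with weights $\psi_j^\theta$. This yields $I_{j-1}$ such that

$$\sum_{I_{j-1}\text{-cells }c}\ \max_{I_j\text{-cells }c'\subset c}\psi_j(c')^\theta\ge\lambda_j\Phi_j,\qquad\lambda_j=\binom{2^{j-1}d}{d}\binom{2^jd}{d}^{-1}.\tag{6}$$

The ratio $\binom kd/\binom{2k}d$ is nondecreasing for $k\ge d$, so $\lambda_j\ge\binom{2d}d^{-1}\ge4^{-d}$.

Fix an $I_{j-1}$-cell $c$. List the $I_j$-cells inside it as $c_1,c_2,\dots$, so that the numbers $a_s=\psi_j(c_s)$ are nonincreasing. Let $Z$ attain $\psi_j(c_1)$. For each listed cell $c_s$ with $2\le s\le K$, choose a coordinate in $I_j$ on which $c_s$ differs from $c_1$. Let $Z'$ be the $K$-cylinder that fixes these coordinates at their values on $c_1$.

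Because these coordinates belong to $I_j$, the cylinder $Z'$ splits no $I_j$-cell. Thus $c\cap Z'$ is the union of $c_1$ and some of the cells $c_s$ with $s>K$. Each of the latter satisfies $|\nu(c_s\cap Z)|\le a_s$. Since $Z\cap Z'$ is a $(J-j+1)K$-cylinder,

$$\psi_{j-1}(c)\ge|\nu(c\cap Z'\cap Z)|\ge a_1-\sum_{s>K}a_s.\tag{7}$$

The tail is handled by Stechkin's classical estimate. Put $\Sigma=\sum_sa_s^\theta$. For $s>K$ we have $a_s^\theta\le\Sigma/K$, and hence $a_s\le a_s^\theta(\Sigma/K)^{\tau/\theta}$. Summing gives

$$\Big(\sum_{s>K}a_s\Big)^\theta\le K^{-\tau}\Sigma.$$

By (7) and the subadditivity of $x\mapsto x^\theta$, it follows that $a_1^\theta\le\psi_{j-1}(c)^\theta+K^{-\tau}\Sigma$. Sum over $c$ and use (6). Since $K^{-\tau}\le\tau4^{-d}\le\tau\lambda_j$, we obtain

$$\Phi_{j-1}\ge(\lambda_j-K^{-\tau})\Phi_j\ge(1-\tau)\lambda_j\Phi_j.\tag{8}$$

Now $\prod_j\lambda_j=\binom Td^{-1}\ge T^{-d}$ and $(1-\tau)^J\ge4^{-\tau J}\ge T^{-2\tau}$. So (5) and (8) give $\Phi_0\ge T^{-d-2\tau}\|\nu\|^\theta$. There are at most $2^d$ cells for $I_0$, and $1/\theta\le2$. Therefore some $(JK+d)$-cylinder $Z$ satisfies

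$$|\nu(Z)|\ge4^{-d}\,T^{-(d+2\tau)/(1-\tau)}\|\nu\|.$$

Lemma 3 now yields

$$\|\nu\|\le4^dC_d\,T^{(d+2\tau)/(1-\tau)}(K\log_2T+d)^{2d}\,\Gamma(\nu).\tag{9}$$

Choose $\tau$ with $(d+2\tau)/(1-\tau)\le d+\eta/2$. Then $K$ depends only on $d$ and $\eta$, and (3) follows. □

For large $T$, taking $\tau=(\log\log T/\log T)^{1/2}$ in (9) gives the explicit bound $T^d\exp\{O_d(\sqrt{\log T\log\log T})\}$. Applied to the indicator of a union of $T$ sets whose membership patterns have VC dimension at most $d$, the theorem gives an inclusion–exclusion formula of this total weight that uses only intersections of at most $d$ sets.

3.4. *Uniform spaces.* The *dual VC dimension* of $\mathcal R$ is the largest $d$ for which some $d$ base regions realize all $2^d$ membership patterns. It is finite exactly when $\mathcal R$ is a VC class. It equals $p$ for half-spaces in $\mathbb R^p$, and also for coordinate half-spaces.

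THEOREM 3. *For every $d\ge1$ and $\eta>0$ there is a constant $c=c(d,\eta)>0$ with the following property. If $TR$ is $\gamma$-separated by a family of dual VC dimension at most $d$, then there is a uniform, $c\gamma^{d+\eta}$-enriched space with a single stratum. For each member $S$, the feature space is divided into at most 25 slabs, on each of which $S$ or $S^c$ agrees with an intersection of at most $d$ base regions.*

The intersection of no base regions is understood to be $\mathbb R^p$.

PROOF. For an opposite pair, let $E_{q,q'}$ be the set of base regions in the support of $Q$ that separate it. Then $Q(E_{q,q'})\ge\gamma$. By Sauer's lemma, any $k$ base regions realize at most $(k+1)^d$ membership patterns. The sets $E_{q,q'}$ thus have at most $(k+1)^{2d}$ traces on them, so their VC dimension is bounded in terms of $d$.

We use the $\varepsilon$-net theorem of Haussler and Welzl (1987): *for a family of VC dimension $D$ on a finite probability space, some set of $O_D(\gamma^{-1}\log(2/\gamma))$ points meets every member of probability at least $\gamma$.* It provides regions $R_1,\dots,R_T$, with $T=O_d(\gamma^{-1}\log(2/\gamma))$, such that each opposite pair is separated by one of them.

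Let $A$ be the image of $TR$ under $q\mapsto(\mathbb 1_{R_1}(q),\dots,\mathbb 1_{R_T}(q))$. It has VC dimension at most $d$. The two classes have disjoint images, so $y$ defines a function on $A$. Theorem 2, with $\eta/2$ in place of $\eta$, writes $y$ as a combination of indicators of intersections of at most $d$ regions. The absolute coefficients sum to $O_{d,\eta}(T^{d+\eta/2})=O_{d,\eta}(\gamma^{-d-\eta})$. Proposition 1 completes the proof. □

**4. Performance of SD.** We show that the enrichment obtained above has the best possible exponent, and then record its consequences for the classification rule.

4.1. *Limits on enrichment.* Say that $S$ has *$m$ cuts per axis* if it agrees on $TR$ with a Boolean combination of coordinate half-spaces, at most $m$ for each coordinate. A union of $m$ rectangles has $2m$ cuts per axis, and a slab has four.

THEOREM 4. *Fix $p\ge1$ and $0\le\rho<1/2$, and put $L=\lceil2^{p+1}p/(1-2\rho)\rceil$. For every $0<\gamma\le1/(2pL)$ there is a training set in $\mathbb R^p$ that has margin $\gamma$, both for coordinate half-spaces and for rectangles, and has the following property. If a $\beta$-enriched space satisfies* NUA($\rho\beta$) *and its members have $m$ cuts per axis, then*

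$$\beta\le\frac4{1-2\rho}\,(8pLm\gamma)^p.$$

PROOF. Put $N=\lfloor1/(2pL\gamma)\rfloor\ge1/(4pL\gamma)$, and let $TR=\{0,1,\dots,N(L+1)-1\}^p$. Write $s_\ell\in\{0,\dots,L\}$ for the residue of $q_\ell$ modulo $L+1$, and put $|s|=s_1+\dots+s_p$. Assign $q$ to class 1 if $|s|\ge L$, and to class 2 otherwise. The grid consists of $N^p$ identically labeled blocks, each a copy of $\{0,\dots,L\}^p$.

As a function of $q_\ell$, the residue $s_\ell$ has total variation at most $2NL$. Hence $|s|$ is a combination of indicators of coordinate half-spaces with total absolute weight at most $2pNL\le1/\gamma$. Its values on an opposite pair differ by at least 1, so $TR$ has margin $\gamma$. On $TR$ these half-spaces agree with rectangles.

We use the discrete Vitali variation. Let $\Delta_\ell h(q)=h(q+e_\ell)-h(q)$, and put

$$V(h)=\sum|\Delta_1\cdots\Delta_ph(q)|,$$

where the sum is over the unit cubes of the grid. This is a seminorm that vanishes on constants. If $S$ has $m$ cuts per axis, a cube contributes to $V(\mathbb 1_S)$ only if it is cut in all $p$ directions. There are at most $m^p$ such cubes, and each contributes at most $2^p$. Consequently

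$$V(\mu)\le E_{\mathbf M}V(X(\cdot,S))\le(2m)^p/\beta.\tag{10}$$

For the reverse estimate, fix one block and regard $h=\mu-1/2$ as a function of $s$. Let $V_0$ be the contribution to $V(\mu)$ of the cubes inside this block. By (1), we have $|h|\le1$, with $h\ge1/2-\rho$ on class 1 and $h\le-(1/2-\rho)$ on class 2. Define

$$\Lambda(f)=\sum_{|s|=L}f(s)-\sum_{|s|=L-1}f(s).$$

The second sum has $a=\binom{L+p-2}{p-1}$ terms. The first has $a+b$ terms, where $b=(p-1)a/L$. Thus $\Lambda(h)\ge(2a+b)(1/2-\rho)$. On the other hand, suppose that $|f|\le1$ and that $f$ does not depend on some coordinate $s_\ell$. Pairing each $s$ in the second sum with $s+e_\ell$ in the first shows that $|\Lambda(f)|\le b$.

Let $P_\ell$ be the operator that sets the argument $s_\ell$ to zero, and put $H=\prod_\ell(\mathrm{Id}-P_\ell)h$. By telescoping, $H(s)$ is the sum of $\Delta_1\cdots\Delta_ph$ over the unit cubes between $0$ and $s$, so $|H|\le V_0$. Also, $H-h$ is a signed sum of $2^p-1$ functions, each bounded by 1 and independent of some coordinate. Therefore

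$$(2a+b)V_0\ge\Lambda(H)\ge(2a+b)(1/2-\rho)-2^pb.$$

It follows that $V_0\ge1/2-\rho-2^{p-1}p/L\ge(1-2\rho)/4$. Summing over the blocks gives $V(\mu)\ge N^p(1-2\rho)/4$. Comparison with (10) proves the theorem. □

For a fixed number of rectangles, Theorem 1 is therefore sharp up to a constant factor. Taking the coordinate half-spaces of $\mathbb R^d$ as base regions shows that the exponent $d$ in Theorem 3 is sharp as well. Theorem 4 places no restriction on $P_{\mathbf M}$, so it applies to every method of generating or weighting such weak classifiers. Its proof uses (1) only at the grid points, so the bound persists when further training points are added.

4.2. *Convergence rate and weak indiscernibility.* Each space constructed above has a single stratum. For $q\in TR$, the variable $X(q,S)$ therefore ranges over an interval of length at most $1/\beta$, and its mean is exactly $y(q)$. By the inequality of Hoeffding (1963), the rule based on $t$ draws misclassifies $q$ with probability at most $\exp(-t\beta^2/2)$. In particular, there are no training points with $\mu(q)=1/2$, the case in which Chen, Huang and Cheng (2003) obtain only the rate $t^{-1/2}$.

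Uniformity is also compatible with their weak indiscernibility condition, which asks that $|r(S,TR_i)-r(S,TE_i)|\le\delta<\beta/2$ for all $S\in\mathbf M$, where $TE_i$ is a test sample from class $i$. The members of the space in Theorem 1 belong to a VC class that depends only on $p$. Suppose that the four samples are drawn independently from nonatomic class distributions and that the smallest has size $n_0$. By the inequality of Vapnik and Chervonenkis (1971), with probability at least $1-\alpha$ we may take

$$\delta=O_p\Big(\sqrt{\log(2n_0/\alpha)/n_0}\Big),$$

where the implied constant depends only on the dimension. For $\gamma$-separated training data, exact uniformity and $\delta<\beta/2$ thus hold together once $n_0$ exceeds $\gamma^{-2p}$ by a sufficiently large logarithmic factor. We make no claim about uniformity on the test set, which those authors assume separately.

**5. Conclusion.** For unions of boundedly many rectangles in fixed dimension, the existence of a uniform enriched space, the existence of a nearly uniform one and the weak learning condition of boosting are equivalent up to polynomial changes in their parameters. Passing from margin $\gamma$ to uniformity reduces the guaranteed enrichment to order $\gamma^p$, and near uniformity with any fixed $\rho<1/2$ has the same worst-case cost. For general base regions, the worst-case exponent is the dual VC dimension.

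These results concern spaces selected with the training data in hand, and do not assert that unguided random generation is nearly uniform. We do not know whether the factors $T^{\eta}$ and $\gamma^{\eta}$ in Theorems 2 and 3 can be removed.
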